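\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\Menu}{\mathcal{M}}
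\newcommand{\Out}{\mathcal{O}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\contrib}[1]{\smallskip\noindent\underline{\textsf{#1}}}

\title{\textbf{How Far Do Stable Partners Move When Salience Drifts?\\ Sharp Drift Rates in Large Two-Sided Attribute Markets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a one-to-one market in which the agents on both sides rank each other by salience-weighted sums of $m$ attributes. An adversary moves every salience vector by at most $r$, and a new stable matching is chosen. How different can it be from the old one?

We answer this question for markets with $n$ and $\lceil\lambda n\rceil$ agents whose types are sampled from bounded densities of bounded variation. The following statements hold with high probability, for all perturbations at once. First, every stable matching can be kept stable by subsidies that average $O(r^2+n^{-1/(2m+1)})$ per agent. Second, for almost every ratio $\lambda$, all but an arbitrarily small fixed fraction of the agents receive a new partner whose attribute vector is within $O(r+n^{-1/(4m+2)})$ of the old partner's, whichever stable matchings are selected. When attributes and saliences are independent, this holds for every ratio, including balanced markets. The link between the two statements is a square-root law, valid at the same ratios: matchings that can be stabilized by an average subsidy of $\varepsilon$ are, in the same sense, within $O(\sqrt\varepsilon+n^{-1/(4m+2)})$ of each other.

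The results extend to every market whose type distribution is close to such densities. In that class the rates $r^2$, $r$ and $\sqrt\varepsilon$ are all optimal, and exceptional ratios do occur.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

A stable matching~\cite{GS62} is computed from preferences recorded at one moment, and it is used after those preferences have begun to change. Ronen, Ravi and Kraus~\cite{RRK26} argue that such changes have structure. A college ranks applicants by a weighted sum of attributes, and what shifts over time is the \emph{salience vector} of weights. They ask whether stable outcomes survive these shifts. Their measure is the largest radius within which a given matching acquires no blocking pair.

That radius is set by the one pair that is closest to blocking, and it carries no information about what happens once it is exceeded. A single blocking pair can start a long chain of rejections, and a single additional agent can transform the outcome of a large market~\cite{AKL17}. When all agents change their weights together, many such chains start at once. Two questions then matter to the designer. How costly is it to keep the old matching? And if the market is cleared again, how different is the result? We show that in large attribute markets, under the conditions below, the answers are of order $r^2$ and $r$, respectively.

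\head{Model overview.}
Each agent has an attribute vector in $[0,1]^m$ and a salience vector in the simplex, with $m$ fixed. The types on the two sides approximately follow distributions $\alpha$ and $\beta$, up to an error $\rho$, and the sides have sizes $n$ and about $\lambda n$. For independently sampled types, $\rho=O(n^{-1/(2m+1)})$. We require $\alpha$ and $\beta$ to be \emph{diffuse}, a condition met by all bounded densities of bounded variation. Supports may be disconnected, and an agent's salience may be correlated with its attributes.

In~\cite{RRK26}, side $A$ has arbitrary static lists. Here both sides use attributes, as in the model of Bhatnagar, Greenberg and Randall~\cite{BGR08}, and both may drift. Some restriction on the lists of $A$ is unavoidable for our main theorem (Remark~\ref{rem:lists}).

\subsection{Summary of Contributions}

All results concern markets of the kind just described.

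\contrib{1. Keeping a matching has quadratic cost.}
After any drift of radius $r$, any stable matching is stabilized by subsidies of $O(r^2+\rho)$ per agent on average. This holds at every ratio $\lambda$ (Theorem~\ref{thm:cost}).

\contrib{2. A square-root law for approximate stability.}
We identify a set of \emph{regular} ratios. It contains almost every $\lambda$, and it contains every $\lambda$ when attributes and saliences are independent on each side (Proposition~\ref{prop:regular}). At a regular ratio, take any two matchings that can be stabilized at average cost $\varepsilon$. For all but $\gamma n$ agents, the attribute vectors of the two partners differ by $O(\gamma^{-3}\sqrt{\varepsilon+\rho})$ (Theorem~\ref{thm:sqrt}).

\contrib{3. Stable partners move linearly with salience.}
Our main result, Theorem~\ref{thm:main}, combines these two. At a regular ratio, a drift of radius $r$ changes the partner's attribute vector by $O(\gamma^{-3}(r+\sqrt\rho))$ for all but $\gamma n$ agents. The adversary may choose the drift and both stable matchings after seeing the market. The case $r=0$ says that all stable matchings nearly agree on partners' attributes.

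\contrib{4. Tightness.}
One family of markets shows that the rates $r^2$, $\sqrt\varepsilon$ and $r$ cannot be improved (Theorem~\ref{thm:tight}). In that family, unstructured changes of size $\varepsilon$ in the scores move partners by order $\sqrt\varepsilon$, whereas a salience drift of size $\varepsilon$ moves them only by order $\varepsilon$. This gives a quantitative form to the thesis of~\cite{RRK26} that the structure of a perturbation matters. We also exhibit a ratio at which the main theorem fails.

\subsection{Related Work}

\noindent\textbf{Robustness of a fixed matching.}
Mai and Vazirani~\cite{MV18}, Chen et al.~\cite{CSS21} and Gangam et al.~\cite{GMRV26} seek matchings that remain exactly stable when lists change. Boehmer and Boehmer~\cite{BB24} find that this is rare in random instances. Our subsidy measure is a normalized form of the NTU Subset Instability of Jagadeesan et al.~\cite{JWWJS21}. It is known that changing scores by $r$ creates instability $O(r)$; see, e.g.,~\cite{LMMP24}. Theorem~\ref{thm:cost} makes the bound quadratic for salience drift.

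\head{Continuity and uniqueness in large markets.}
The closest results assume finitely many types on at least one side. Azevedo and Leshno~\cite{AL16} prove uniqueness and continuity results for finitely many colleges and a continuum of students. With finitely many types on both sides, Ba\"iou and Balinski~\cite{BaB02} prove uniqueness for nondegenerate masses, and Sandholtz and Tai~\cite{ST26} show that continuity in the masses is equivalent to uniqueness. We borrow from this work the idea of excluding exceptional masses. For general type spaces, Greinecker and Kah~\cite{GK21} establish existence and identify stable matchings as limits of finite ones. P\k{e}ski~\cite{Pes11} studies smooth multidimensional stable matchings through differential equations, and Echenique et al.~\cite{ERS24} treat aligned preferences. Other large-market results rely on independent randomness for each pair of agents~\cite{Men15,AKL17,ADS24}, which our model lacks. We know of no earlier rate of continuity for stable partners when both sides have a continuum of multidimensional types and preferences are neither aligned nor subject to such noise.

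\head{Sources of the techniques.}
Our counting argument is a quantitative version of the decomposition lemma for stable matchings~\cite{GSo85}. Describing stability by the options open to each agent is standard~\cite{Ada00,AL16}. Measuring where two convex functions cross goes back to Aleksandrov, and it is used for uniqueness in transport problems in~\cite{McC95,BK09}. With transfers, the counterpart of our question is the stability of optimal transport maps~\cite{DM23}. That theory rests on a convex dual program, and our proofs use no such program.

\head{Roadmap.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:cost} introduces menus and bounds the cost of keeping a matching. Section~\ref{sec:compare} compares two matchings by pairing each agent with a slightly shifted twin. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:tight} shows that it is tight. Three auxiliary proofs appear in the appendices.

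\section{Model and Notation}\label{sec:model}

\noindent\textbf{Agents and types.}
Fix $m\ge2$ and let $\Lambda=\{\vs\in\R^m_{\ge0}:\sum_j s_j=1\}$. A \emph{market} consists of disjoint finite sets $A$ and $B$ in which every agent $i$ has a \emph{type}
\[
x(i)=(\vu(i),\vs(i))\in\Ty:=[0,1]^m\times\Lambda .
\]
Agent $i$ gives the score $\vs(i)\cdot\vu(j)$ to an agent $j$ on the other side. We put $n=|A|$ and give every agent \emph{mass} $1/n$. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm, $\one$ is the all-ones vector, and $\vv\ll\vv'$ means strict inequality in every coordinate. For $x=(\vu,\vs)$ and $\theta\in\R$ we write
\[
x\oplus\theta:=(\vu+\theta\one,\ \vs).
\]
Saliences are normalized, so this shift adds exactly $\theta$ to every score that the agent receives.

\head{Matchings and payoffs.}
A matching $\mu$ pairs some agents of $A$ one-to-one with agents of $B$. The \emph{partner vector} of $i$ is $\vp_\mu(i)=\vu(\mu(i))$ if $i$ is matched, and $\vp_\mu(i)=-\one$ otherwise. The \emph{payoff} of $i$ is $w(i)=\vs(i)\cdot\vp_\mu(i)\in[0,1]\cup\{-1\}$.

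\head{Stability and subsidies.}
A \emph{subsidy} $e:A\cup B\to[0,\infty)$ \emph{stabilizes} $\mu$ if no pair $(a,b)\in A\times B$ satisfies both
\begin{equation}\label{eq:block}
\vs(a)\cdot\vu(b)>w(a)+e(a)\qquad\text{and}\qquad \vs(b)\cdot\vu(a)>w(b)+e(b).
\end{equation}
Its \emph{cost} is $\frac1n\sum_i e(i)$. A matching is \emph{stable} if $e=0$ stabilizes it, and \emph{$\varepsilon$-stable} if some subsidy of cost at most $\varepsilon$ does. A matching that is stable under any tie-breaking rule is stable in this sense.

\head{Drift.}
Let $S=(\vs(i))_i$ be the salience profile of the market. An \emph{$r$-drift} of $S$ is a profile $\hat S$ with $\hat\vs(i)\in\Lambda$ and $\|\hat\vs(i)-\vs(i)\|\le r$ for all $i$. This includes the perturbations of radius $r$ in~\cite{RRK26}, for every norm and support budget considered there.

\head{Populations.}
A \emph{population} is a pair $(\alpha,\beta)$ of probability distributions on $\Ty$ with densities $f_\alpha,f_\beta$ in the coordinates $(\vu,s_1,\dots,s_{m-1})$. We extend the densities by zero to $\R^m\times\Lambda$. The population is \emph{diffuse} if there is a constant $L$ such that both densities satisfy
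\begin{equation}\label{eq:diffuse}
f\le L\qquad\text{and}\qquad \int|f(x\oplus\theta)-f(x)|\,dx\le L|\theta|\quad\text{for all }\theta\in\R .
\end{equation}
The second condition holds for every density of bounded variation, such as the uniform density on $\Ty$. From now on a diffuse population is fixed.

\head{Typical markets.}
Let $\lambda>0$ and $0<\rho\le\min\{1,\lambda/2\}$. A market is \emph{$\rho$-typical at ratio $\lambda$} if
\begin{enumerate}
\item $\bigl||B|/n-\lambda\bigr|\le\rho$, and
\item a uniformly random $a\in A$ can be coupled with $x\sim\alpha$ so that $\Pr[\|x(a)-x\|>\rho]\le\rho$, and the same holds for $B$ and $\beta$.
\end{enumerate}
This is a deterministic condition. Random markets satisfy it (Appendix~\ref{app:basic}).

\begin{lemma}[Sampling]\label{lem:sample}
Draw $n$ types from $\alpha$ and $\lceil\lambda n\rceil$ types from $\beta$, independently. For large $n$, with probability at least $1-2e^{-\sqrt n}$, the market is $\rho$-typical at ratio $\lambda$ with $\rho=O(n^{-1/(2m+1)})$.
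\end{lemma}

\head{Outcomes.}
The proofs also use markets with a continuum of agents. An \emph{outcome} consists of standard Borel spaces $A$ and $B$ carrying finite measures (again called mass), Borel type maps into $\Ty$, and a mass-preserving Borel bijection $\mu$ between Borel subsets of $A$ and $B$. Payoffs and stability are defined as above, with \eqref{eq:block} excluded for every pair. The cost of a subsidy is its integral. A finite market with a matching is an outcome. An outcome \emph{has ratio $\ell$} if its types are distributed exactly as $\alpha$ on side $A$ and as $\ell\beta$ on side $B$. The next fact is known~\cite{GK21}, and Appendix~\ref{app:basic} proves it in our formulation.

\begin{lemma}[Existence]\label{lem:exist}
For every $\ell>0$ there is a stable outcome of ratio $\ell$.
\end{lemma}

\head{Constants.}
The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $m$, the population, $\lambda$, and a compact subinterval of $(0,\infty)$ containing the ratios under discussion. They depend on nothing else.

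\section{The Cost of Keeping a Given Matching}\label{sec:cost}

In a stable outcome, each agent essentially holds its favorite point of a menu that depends only on its own attributes. The value of a menu is convex in the salience vector, so a small error in salience should cause a second-order loss for most agents. This section makes that argument precise.

\begin{definition}[Menus]
Given an outcome and $\vv,\sg\in\R^m$, let
\begin{align*}
\Menu_A(\vv)&=\{-\one\}\cup\bigl\{\vq\in[0,1]^m:\ \vs(a)\cdot\vq\le w(a)\text{ for all }a\in A\text{ with }\vu(a)\gg\vv\bigr\},\\
F_A(\vv,\sg)&=\max\{\sg\cdot\vq:\ \vq\in\Menu_A(\vv)\}.
\end{align*}
Define $\Menu_B$ and $F_B$ in the same way. We omit the subscript when the side is clear.
\end{definition}

Menus are compact, grow with $\vv$, and have a closed graph. Hence $F$ is Borel, nondecreasing in $\vv$ for every $\sg\in\R^m$, and convex in $\sg$. It takes values in $[-1,1]$ when $\sg\in\Lambda$. The next three statements also hold with the sides exchanged.

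\begin{lemma}\label{lem:menu}
In a stable outcome:
\begin{enumerate}
\item[(a)] for all $\vv,\vv'\in[0,1]^m$, either $\vv'\in\Menu_A(\vv)$ or $\vv\in\Menu_B(\vv')$;
\item[(b)] if $\vs(b)\cdot\vu(a)\ge w(b)$, then $\vu(b)\in\Menu_A(\vu(a))$; in particular $\vp_\mu(a)\in\Menu_A(\vu(a))$;
\item[(c)] if $\vv\ll\vu(a)$, then $F_A(\vv,\vs(a))\le w(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, some $a$ has $\vu(a)\gg\vv$ and $\vs(a)\cdot\vv'>w(a)$, and some $b$ has $\vu(b)\gg\vv'$ and $\vs(b)\cdot\vv>w(b)$. Then $(a,b)$ blocks. In (b), any $\tilde a$ with $\vu(\tilde a)\gg\vu(a)$ has $\vs(b)\cdot\vu(\tilde a)>w(b)$, so stability gives $\vs(\tilde a)\cdot\vu(b)\le w(\tilde a)$. Part (c) is immediate from the definition.
\end{proof}

Let $\ve_1,\dots,\ve_m$ be the unit vectors and put $\vd_j=\ve_j-\ve_m$ for $j<m$. For $h>0$, we measure the curvature of $F$ at scale $h$ by a sum of nonnegative second differences:
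\[
D_h(\vv,\vs)=\sum_{j<m}\bigl[F(\vv,\vs+h\vd_j)+F(\vv,\vs-h\vd_j)-2F(\vv,\vs)\bigr].
\]

\begin{lemma}[Two averages]\label{lem:avg}
For the menus of any outcome, and all $\theta,\theta'\in\R$ and $h>0$,
\[
\int|F(x\oplus\theta)-F(x\oplus\theta')|\,d\alpha(x)\le L|\theta-\theta'|,
\qquad
\int D_h(x\oplus\theta)\,d\alpha(x)\le 2mLh^2 .
\]
\end{lemma}

\begin{proof}
The difference in the first integral has constant sign. We may therefore drop the absolute value, move the shifts onto the density, and apply \eqref{eq:diffuse} with $|F|\le1$.

For the second bound, restrict $F(\vv,\cdot)$ to a line in direction $\vd_j$. This gives a convex function $\phi$ with slopes in $[-1,1]$, so $\phi''$ is a nonnegative measure of total mass at most $2$. Since
\[
\phi(t+h)+\phi(t-h)-2\phi(t)=\int(h-|t-\tau|)_+\,\phi''(d\tau),
\]
the left side has integral at most $2h^2$ over $t\in\R$. The remaining coordinates range over a set of volume at most one, and the density is at most $L$.
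\end{proof}

\begin{corollary}\label{cor:function}
For a stable outcome of ratio $\ell$, there is a Borel map $\vP_A:\R^m\times\Lambda\to\R^m$ such that $w(a)=F_A(x(a))$ and $\vp_\mu(a)=\vP_A(x(a))$ for almost every $a$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:menu} gives $F(x(a)\oplus(-\theta))\le w(a)\le F(x(a))$ for all $\theta>0$. The first claim follows from Lemma~\ref{lem:avg} as $\theta\to0$. Thus $\vp_\mu(a)$ is almost always a subgradient of $F(\vu(a),\cdot)$ at $\vs(a)$. By convexity and Fubini's theorem, the derivatives of this function along $\vd_1,\dots,\vd_{m-1}$ exist at almost every type. They determine the numbers $\vd_j\cdot\vp_\mu(a)$. Together with $\vs(a)\cdot\vp_\mu(a)=F(x(a))$, these determine $\vp_\mu(a)$.
\end{proof}

We can now prove the quadratic bound. It is stated for two drifts, so that it covers both the old matching at the new profile and a new matching at the old profile.

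\begin{theorem}[Quadratic cost]\label{thm:cost}
Let the population be diffuse, let $\lambda>0$, and consider a market with profile $S$ that is $\rho$-typical at ratio $\lambda$. If $S'$ and $S''$ are $r$-drifts of $S$, then every matching that is stable at $S'$ is $C(r^2+\rho)$-stable at $S''$.
\end{theorem}

\begin{proof}
Let $\mu$ be stable at $S'$, and form the menus of this finite outcome. Set
\[
e(i)=F(\vu(i),\vs''(i))-\vs''(i)\cdot\vp_\mu(i).
\]
This is nonnegative by Lemma~\ref{lem:menu}(b). By Lemma~\ref{lem:menu}(a), in every pair one agent has the other's attribute vector in its menu. Hence $e$ stabilizes $\mu$ at $S''$.

To bound the cost, couple a random agent $i$ of one side with a draw $x=(\vu,\vs)$ from that side's distribution. If $\|x(i)-x\|>\rho$, which has probability at most $\rho$, we use $e(i)\le2$. Otherwise write
\[
\vq=\vp_\mu(i),\qquad \vs'(i)=\vs+\vy',\qquad \vs''(i)=\vs+\vy'',\qquad F_\pm=F(\vu\pm2\rho\one,\cdot).
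\]
The vectors $\vy'$ and $\vy''$ have coordinate sum zero and norm at most $r+\rho$. By Lemma~\ref{lem:menu}(b) and (c),
\begin{equation}\label{eq:sandwich}
\psi(\sg):=F_+(\sg)-\sg\cdot\vq\ge0\quad\text{for all }\sg\in\R^m,
\qquad (\vs+\vy')\cdot\vq\ge F_-(\vs+\vy').
\end{equation}

Put $h=2m(r+\rho)$ and $D=D_h(x\oplus2\rho)$. Let $\vq_0$ be a subgradient of $F_+$ at $\vs$, and let $E(\vy)=F_+(\vs+\vy)-F_+(\vs)-\vy\cdot\vq_0$. The function $E$ is convex and nonnegative, and $E(h\vd_j)+E(-h\vd_j)\le D$. Every $\vy$ with coordinate sum zero and $\|\vy\|\le2(r+\rho)$ lies in the convex hull of the points $\pm h\vd_j$. Therefore $E(\vy)\le D$ for all such $\vy$.

Convexity gives $F_-(\vs+\vy')\ge2F_-(\vs)-F_-(\vs-\vy')\ge2F_-(\vs)-F_+(\vs-\vy')$. With \eqref{eq:sandwich}, this yields
\[
\vs\cdot\vq=2(\vs+\vy')\cdot\vq-(\vs+2\vy')\cdot\vq\ \ge\ 4F_-(\vs)-2F_+(\vs-\vy')-F_+(\vs+2\vy').
\]
Consequently,
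\[
\psi(\vs)\le4\bigl(F_+(\vs)-F_-(\vs)\bigr)+2E(-\vy')+E(2\vy')\le4\bigl(F_+(\vs)-F_-(\vs)\bigr)+3D .
\]
Since $\psi\ge0$, we obtain
\[
e(i)\le\psi(\vs+\vy'')+\psi(\vs-\vy'')=2\psi(\vs)+E(\vy'')+E(-\vy'')\le8\bigl(F_+(\vs)-F_-(\vs)\bigr)+8D .
\]
The right side is a nonnegative function of $x$ alone. By Lemma~\ref{lem:avg}, its expectation is at most $32L\rho+16mLh^2\le C(r^2+\rho)$.
\end{proof}

\section{Comparing Two Outcomes}\label{sec:compare}

With strict preferences, the agents of $A$ who prefer one stable matching to another are matched to the agents of $B$ with the opposite preference. This decomposition lemma fails for approximately stable matchings, since most agents may be nearly indifferent between their two partners. We restore it by comparing each agent with a \emph{twin} whose attributes are shifted. A random shift makes near-indifference rare, and diffuseness ensures that almost everyone has a twin.

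\subsection{Twins and the counting lemma}

Let $\Out=(A,B,\mu)$ and $\Out'=(A',B',\mu')$ be outcomes of ratios $\ell$ and $\ell'$, with partner vectors $\vp,\vp'$ and payoffs $w,w'$. Suppose that they are stabilized by subsidies $e,e'$ of cost at most $\delta^2$ each, where $0<\delta\le1/2$. Fix $\theta_1,\theta_2\in[-\frac12,\frac12]$ and write $|\theta|=|\theta_1|+|\theta_2|$.

\begin{definition}[Twins and gaps]
Agents $a\in A$ and $a'\in A'$ are \emph{twins} if $x(a)=x(a')\oplus\theta_1$. Agents $b\in B$ and $b'\in B'$ are twins if $x(b')=x(b)\oplus\theta_2$. The \emph{gaps} of these pairs are
\[
g(a,a')=w'(a')-w(a)-\theta_2,\qquad g(b,b')=w(b)-w'(b')-\theta_1 .
\]
A twin pair $(i,i')$ is \emph{idle} if both members are unmatched. Any other twin pair is \emph{positive} if $g>e(i)+e'(i')$, \emph{negative} if $g<-e(i)-e'(i')$, and \emph{tied} otherwise.
\end{definition}

We put a measure $\Gamma_A$ on the twin pairs of side $A$. Draw $x$ with density $\min\{f_\alpha(x),f_\alpha(x\oplus\theta_1)\}$. Then draw $a'$ and $a$ from the conditional distributions of mass given the types $x$ and $x\oplus\theta_1$. Define $\Gamma_B$ likewise from the density $\min\{\ell,\ell'\}\cdot\min\{f_\beta(x),f_\beta(x\oplus\theta_2)\}$, with $b$ of type $x$ and $b'$ of type $x\oplus\theta_2$.

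Each marginal of these measures is dominated by mass. Let $N_A,N_{A'},N_B,N_{B'}$ be the amounts of mass that the four marginals leave uncovered. By \eqref{eq:diffuse},
\begin{equation}\label{eq:uncovered}
N_A,\,N_{A'}\le C|\theta|,\qquad N_B\le C|\theta|+(\ell-\ell')_+,\qquad N_{B'}\le C|\theta|+(\ell'-\ell)_+ .
\end{equation}
Write $\Gamma_A^+,\Gamma_A^-,\Gamma_A^0$ for the $\Gamma_A$-measures of the positive, negative and tied pairs, and similarly for $B$. Put $T=\Gamma_A^0+\Gamma_B^0$.

\begin{lemma}[Counting]\label{lem:count}\leavevmode
\begin{enumerate}
\item[(a)] We have $\int\Gamma_A^0\,d\theta_2\le4\delta^2$ for every $\theta_1$, and $\int\Gamma_B^0\,d\theta_1\le4\delta^2$ for every $\theta_2$.
\item[(b)] If $\ell>\ell'$, then $\Gamma_A^++\Gamma_B^+\le C(T+|\theta|)/(\ell-\ell')$.
\item[(c)] If $\Out$ is stable and $\Menu_A$ denotes its menus, then
\[
\Gamma_A\bigl\{(a,a')\text{ negative}:\ \vp'(a')-\theta_2\one\notin\Menu_A(\vu(a))\bigr\}\le T+C|\theta|+|\ell-\ell'| .
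\]
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $\Gamma_A$ does not depend on $\theta_2$. A given pair is tied only for $\theta_2$ in an interval of length $2(e(a)+e'(a'))$. Fubini's theorem gives the first half of (a), and the second half is symmetric.

Now let $(a,a')$ and $(b,b')$ be twin pairs. If $\mu'(a')=b'$, then
\begin{equation}\label{eq:edge}
\begin{aligned}
\vs(a)\cdot\vu(b)&=w'(a')-\theta_2=w(a)+g(a,a'),\\
\vs(b)\cdot\vu(a)&=w'(b')+\theta_1=w(b)-g(b,b').
\end{aligned}
\end{equation}
If $\mu(a)=b$, then in the same way $\vs(a')\cdot\vu(b')=w'(a')-g(a,a')$ and $\vs(b')\cdot\vu(a')=w'(b')+g(b,b')$. Since $e$ and $e'$ are stabilizing, we obtain two rules.
\begin{enumerate}
\item[(R1)] If $\mu'(a')=b'$, it is impossible that $(a,a')$ is positive and $(b,b')$ is negative.
\item[(R2)] If $\mu(a)=b$, it is impossible that $(a,a')$ is negative and $(b,b')$ is positive.
\end{enumerate}
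Matched payoffs exceed unmatched ones by at least $1$, and $|\theta_1|,|\theta_2|\le\frac12$. Hence in a positive pair the member $a'$ or $b$ is matched, and in a negative pair the member $a$ or $b'$ is matched.

Let $X$ be the set of agents $a'$ that belong to some positive pair. It is analytic, and so measurable after completing the measure. Its members are matched. By (R1), every twin pair containing one of their partners is positive or tied. Therefore
\begin{equation}\label{eq:c1}
\Gamma_A^+\le\mass(X)=\mass(\mu'(X))\le\Gamma_B^++\Gamma_B^0+N_{B'} .
\end{equation}
Suppose that $\ell>\ell'$. Then the marginal of $\Gamma_B$ on $B$ is at most $\ell'/\ell$ times the mass. Applying the same argument, with (R2), to the agents $b$ that belong to some positive pair gives
\begin{equation}\label{eq:c2}
(\ell/\ell')\,\Gamma_B^+\le\Gamma_A^++\Gamma_A^0+N_A .
\end{equation}
Together, \eqref{eq:uncovered}, \eqref{eq:c1} and \eqref{eq:c2} give $(\ell/\ell'-1)\Gamma_B^+\le T+C|\theta|$. Using \eqref{eq:c1} once more proves (b).

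For (c), the same argument with (R2), applied to the agents $a$ that belong to some negative pair, gives
\[
\Gamma_A^-\le\Gamma_B^-+\Gamma_B^0+N_B .
\]
Let $Z\subseteq A'$ consist of the $\mu'$-partners of the agents $b'$ that belong to some negative pair. By (R1), every twin pair $(a,a')$ with $a'\in Z$ is negative or tied. Thus
\[
\Gamma_B^-\le\mass(Z)\le\Gamma_A\{(a,a')\text{ negative}:a'\in Z\}+\Gamma_A^0+N_{A'} .
\]
It follows that the negative pairs with $a'\notin Z$ have measure at most $T+N_B+N_{A'}$.

Finally, consider a twin pair $(a,a')$ with $a'\in Z$. The agent $b'=\mu'(a')$ has a twin $b$ with $g(b,b')<0$, so $\vs(b)\cdot\vu(a)>w(b)$ by \eqref{eq:edge}. By Lemma~\ref{lem:menu}(b), the vector $\vu(b)=\vp'(a')-\theta_2\one$ lies in $\Menu_A(\vu(a))$. This proves (c).
\end{proof}

The proof of (c) uses the ratios only through the bound $C|\theta|+|\ell-\ell'|$ on the total uncovered mass. It therefore remains valid when the two sides exchange roles in the whole construction.

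\subsection{Competition and regular ratios}

Part (b) of the counting lemma says that enlarging side $B$ helps side $A$ and hurts side $B$, whichever approximately stable matchings are used.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\Out$ and $\Out'$ be $\delta^2$-stable outcomes of ratios $\ell>\ell'$, with menu values $F$ and $F'$, where $0<\delta\le1/2$. Let $0<z\le2$. Outside a set of agents of mass $C\bigl(\delta/(\ell-\ell')+\delta/z\bigr)$, the following hold.
\begin{enumerate}
\item[(a)] If $\Out$ is stable, then $w'(a')\le F_A(x(a'))+z$ and $w'(b')\ge F_B(x(b'))-z$.
\item[(b)] If $\Out'$ is stable, then $w(a)\ge F'_A(x(a))-z$ and $w(b)\le F'_B(x(b))+z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $z\ge3\delta$. By Lemma~\ref{lem:count}(a), some $(\theta_1,\theta_2)\in[0,\delta]^2$ has $T\le8\delta$. For this choice, the positive pairs have measure at most $C\delta/(\ell-\ell')$. By Markov's inequality, the pairs with $e(i)+e'(i')>z/3$ have measure at most $6\delta^2/z$. Every remaining pair satisfies
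\[
w'(a')-w(a)\le2z/3\qquad\text{or}\qquad w(b)-w'(b')\le2z/3,
\]
according to its side.

By Corollary~\ref{cor:function}, the twin in the stable outcome has payoff equal to the menu value at its own type. Replace this by the same function evaluated at the other twin's type. By Lemma~\ref{lem:avg}, the change exceeds $z/3$ only on measure $C\delta/z$. This proves the claims for pairs. To pass to agents, note that on each of $A,A',B,B'$ the mass is at most $\ell/\ell'$ times the marginal of $\Gamma_A$ or $\Gamma_B$, plus a measure of total size $C\delta$.
\end{proof}

For each $\ell>0$, choose a stable outcome of ratio $\ell$ and let $F^\ell$ denote its menu values. Letting $\delta\to0$ and then $z\to0$ in Lemma~\ref{lem:compare} shows that, for any such choices,
\begin{equation}\label{eq:mono}
\ell>\ell'\quad\Longrightarrow\quad F_A^\ell\ge F_A^{\ell'}\ \ \alpha\text{-a.e.}\quad\text{and}\quad F_B^\ell\le F_B^{\ell'}\ \ \beta\text{-a.e.}
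\end{equation}
Hence the advantage of side $A$,
\[
\Phi(\ell)=\int F_A^\ell\,d\alpha-\int F_B^\ell\,d\beta,
\]
is a bounded nondecreasing function.

\begin{definition}[Regular ratio]
A ratio $\lambda>0$ is \emph{regular} if there is a constant $K$ with $\Phi(\lambda+\eta)-\Phi(\lambda-\eta)\le K\eta$ for all $0<\eta\le\lambda/2$.
\end{definition}

Regularity does not depend on the outcomes chosen. Indeed, by \eqref{eq:mono}, the increment over $[\lambda-\eta,\lambda+\eta]$ for one choice is at most the increment over $[\lambda-2\eta,\lambda+2\eta]$ for any other, when $\eta<\lambda/2$.

\begin{proposition}\label{prop:regular}
For every diffuse population, almost every $\lambda>0$ is regular. If $\vu$ and $\vs$ are independent under both $\alpha$ and $\beta$, then every $\lambda>0$ is regular.
\end{proposition}

\begin{proof}
A monotone function has a finite derivative almost everywhere, which gives the first claim. For the second, Appendix~\ref{app:indep} constructs stable outcomes for which $\Phi$ is locally Lipschitz.
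\end{proof}

\section{How Far Partners Move}\label{sec:main}

Throughout this section $\lambda$ is regular. Let $\Out$ be a stable outcome of ratio $\lambda$, with menu values $F$ and the maps $\vP$ of Corollary~\ref{cor:function}. Let $\Out'$ be a $\delta^2$-stable outcome whose ratio $\ell'\in[\lambda/2,2\lambda]$ satisfies $|\ell'-\lambda|\le\delta$, where $0<\delta\le1/2$. We first locate the payoffs of $\Out'$ and then its partner vectors.

\subsection{From payoffs to partner vectors}

\begin{lemma}[Payoffs]\label{lem:payoff}
For every $z>0$, the agents $i$ of $\Out'$ with $|w'(i)-F(x(i))|>z$ have mass at most $C\sqrt{\delta/z}$.
\end{lemma}

\begin{proof}
Put $\eta=\sqrt{\delta z}$. We may assume that $4\delta\le z\le2$ and $\eta\le\lambda/2$, as otherwise the claim is trivial for large $C$. Then $\eta\ge2\delta$, so $\ell'$ lies between $\lambda-\eta$ and $\lambda+\eta$, at distance at least $\eta/2$ from both.

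Let $I(x)$ be the interval with endpoints $F^{\lambda-\eta}(x)$ and $F^{\lambda+\eta}(x)$. Two applications of Lemma~\ref{lem:compare} place $w'(i)$ within $z/2$ of $I(x(i))$, outside mass $C(\delta/\eta+\delta/z)$. By \eqref{eq:mono}, $F(x)\in I(x)$ almost everywhere. By \eqref{eq:mono}, regularity and Markov's inequality, the interval is longer than $z/2$ only on mass $C\eta/z$. Each of the three error terms is at most $C\sqrt{\delta/z}$.
\end{proof}

Convexity alone turns a payoff error of order $\delta$ into an error of order $\sqrt\delta$ in partner vectors. We avoid this loss with Lemma~\ref{lem:count}(c). It shows that the new partner, after a shift by the payoff difference, typically misses the old menu only by order $\delta^2$.

\begin{proposition}[Partner vectors]\label{prop:partner}
For every $\gamma\in(0,1)$, the agents $i$ of $\Out'$ with $\|\vp'(i)-\vP(x(i))\|>C\delta/\gamma^3$ have mass at most $\gamma$.
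\end{proposition}

\begin{proof}
We show that for every $\kappa\ge1$,
\begin{equation}\label{eq:goal}
\mass\bigl\{a'\in A':\ \|\vp'(a')-\vP(x(a'))\|>10\kappa^3\delta\bigr\}\le C/\kappa .
\end{equation}
Side $B$ is symmetric, by the remark after Lemma~\ref{lem:count}, and the proposition follows on taking $\kappa$ of order $1/\gamma$. Partner vectors lie in $[-1,1]^m$, so we may assume $\kappa^3\delta\le1/2$. Put $h=\kappa^2\delta$. Then $\delta\le h$ and $\kappa h\le1/2$.

\medskip\noindent\textbf{Step 1: The new partner is close to the old menu.}
Let $\theta_1$ be uniform on $[0,\delta]$, and let $\bar\Gamma$ be the average of $\Gamma_A$ over $\theta_1$. For a twin pair $(a,a')$ with common salience $\vs$, write $F_a=F_A(\vu(a),\cdot)$ and define
\[
G=\vs\cdot\vp'(a')-F_a(\vs),\qquad
G^*=\max_{\sg}\ \bigl[\sg\cdot\vp'(a')-F_a(\sg)\bigr],
\]
where $\sg$ ranges over $\vs$ and the vectors $\vs\pm h\vd_j$ for $j<m$. Neither quantity depends on $\theta_2$, and $G\le G^*$. For almost every pair we have $w(a)=F_a(\vs)$, and so $g(a,a')=G-\theta_2$.

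Each $\sg$ above has coordinate sum one. Hence $\theta_2<G^*$ implies $\vp'(a')-\theta_2\one\notin\Menu_A(\vu(a))$. A non-idle pair with $G<\theta_2<G^*$ is therefore either tied or counted in Lemma~\ref{lem:count}(c). For $|\theta_2|\le h$, such pairs have $\Gamma_A$-measure at most $2T+Ch$. Integrate over $\theta_2\in[-h,h]$ and average over $\theta_1$. By Lemma~\ref{lem:count}(a),
\begin{equation}\label{eq:length}
\int_{\text{non-idle}}\operatorname{length}\bigl((G,G^*)\cap[-h,h]\bigr)\,d\bar\Gamma\ \le\ 2(4\delta^2+8h\delta)+Ch^2\ \le\ Ch^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: Three exceptional sets.}
Each of the following sets of pairs has $\bar\Gamma$-measure at most $C/\kappa$.
\begin{enumerate}
\item Pairs with $|G|>h/2$. Here $G=w'(a')-F_A(x(a')\oplus\theta_1)$, so Lemmas~\ref{lem:payoff} and~\ref{lem:avg} give the bound $C\sqrt{\delta/h}+C\delta/h$.
\item Non-idle pairs with $|G|\le h/2$ and $G^*-G>\kappa h^2$. Since $\kappa h^2\le h/2$, the integrand of \eqref{eq:length} is at least $\kappa h^2$ on this set.
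\item Pairs with $D_h(x(a))>\kappa h^2$. This follows from Lemma~\ref{lem:avg}.
\end{enumerate}

\medskip\noindent\textbf{Step 3: The remaining twins have close partners.}
Let $\vy=\vp'(a')-\vp(a)$. An idle pair has $\vy=0$. For almost every other remaining pair, the definition of $G^*$ and the fact that $\vp(a)\in\Menu_A(\vu(a))$ give
\begin{align*}
\pm h\,\vd_j\cdot\vp'(a')&\le F_a(\vs\pm h\vd_j)-F_a(\vs)+G^*-G,\\
\mp h\,\vd_j\cdot\vp(a)&\le F_a(\vs\mp h\vd_j)-F_a(\vs).
\end{align*}
Adding these, we get $h|y_j-y_m|\le D_h(x(a))+G^*-G\le2\kappa h^2$. So any two coordinates of $\vy$ differ by at most $4\kappa h$. Their weighted average $\vs\cdot\vy=G$ has absolute value at most $h/2$. Hence $\|\vy\|\le5\kappa h=5\kappa^3\delta$.

\medskip\noindent\textbf{Step 4: Removing the shift.}
Almost every pair has $\vp(a)=\vP(x(a')\oplus\theta_1)$, and $N_{A'}\le C\delta\le C/\kappa$. We have therefore shown that
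\[
\mathbb{E}_{\theta_1}\ \mass\bigl\{a':\ \|\vp'(a')-\vP(x(a')\oplus\theta_1)\|>5\kappa^3\delta\bigr\}\le C/\kappa .
\]
This bound also applies with $\Out$ itself in the role of $\Out'$, where it reads
\[
\mathbb{E}_{\theta_1}\ \alpha\bigl\{x:\ \|\vP(x)-\vP(x\oplus\theta_1)\|>5\kappa^3\delta\bigr\}\le C/\kappa .
\]
The types of $A'$ have distribution $\alpha$, so the triangle inequality gives \eqref{eq:goal}.
\end{proof}

\subsection{Finite markets}

\begin{theorem}[Square-root law]\label{thm:sqrt}
Let the population be diffuse and let $\lambda$ be regular. In a market that is $\rho$-typical at ratio $\lambda$, let $\mu$ and $\mu'$ be $\varepsilon$-stable matchings. Then for every $\gamma\in(0,1)$, all but at most $\gamma n$ agents $i$ satisfy
\[
\|\vp_\mu(i)-\vp_{\mu'}(i)\|\le C\gamma^{-3}\sqrt{\varepsilon+\rho}.
\]
\end{theorem}

\begin{proof}
Replace each agent $i$ by copies $(i,\omega)$, $\omega\in[0,1]$, of total mass $1/n$. Use $\omega$ to draw a \emph{nominal type} from the conditional distribution, given $i$, of the coupling in the definition of typicality. Nominal types do not depend on the matching. Match $(i,\omega)$ to $(\mu(i),\omega)$ whenever $i$ is matched. With nominal types, this is an outcome of ratio $|B|/n$.

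Call a copy \emph{accurate} if its nominal type is within $\rho$ of its true type, and the same holds for its partner, if it has one. The other copies have mass at most $C\rho$. Moving two types by at most $\rho$ each changes a score by at most $(m+1)\rho$. Let $e$ stabilize $\mu$ at cost at most $\varepsilon$. Give each accurate copy of $i$ the subsidy $e(i)+2(m+1)\rho$, and give every other copy the subsidy $2$. This stabilizes the nominal outcome. So that outcome is $\delta^2$-stable for some $\delta=C\sqrt{\varepsilon+\rho}\ge\rho$. The same construction applies to $\mu'$.

If $\delta>1/2$, or if the inaccurate copies of the two constructions have mass above $\gamma/2$, then the claimed bound exceeds $2$ for large $C$, and there is nothing to prove. Otherwise apply Proposition~\ref{prop:partner} to both outcomes, with $\gamma/4$ in place of $\gamma$. Outside mass $\gamma$, a copy is accurate in both, and both of its nominal partner vectors are within $C\delta/\gamma^3$ of $\vP$ at its nominal type. For such a copy of $i$, we get $\|\vp_\mu(i)-\vp_{\mu'}(i)\|\le2C\delta/\gamma^3+2\rho$.
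\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let the population be diffuse. For almost every $\lambda>0$, and for every $\lambda>0$ if attributes and saliences are independent on each side, there is a constant $C$ with the following property.

Take a market with profile $S$ that is $\rho$-typical at ratio $\lambda$, any $r\ge0$, and any $r$-drift $\hat S$. Let $\mu$ be stable at $S$ and let $\hat\mu$ be stable at $\hat S$. Then for every $\gamma\in(0,1)$, all but at most $\gamma n$ agents $i$ satisfy
\[
\|\vp_\mu(i)-\vp_{\hat\mu}(i)\|\le C\gamma^{-3}\bigl(r+\sqrt\rho\,\bigr).
\]
In particular, suppose that $n$ is large and that $n$ and $\lceil\lambda n\rceil$ types are sampled independently. With probability at least $1-2e^{-\sqrt n}$, the bound $C\gamma^{-3}(r+n^{-1/(4m+2)})$ holds simultaneously for all $r,\hat S,\mu,\hat\mu$ and $\gamma$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:regular}, it suffices to treat regular $\lambda$. Theorem~\ref{thm:cost}, with $S'=\hat S$ and $S''=S$, shows that $\hat\mu$ is $C(r^2+\rho)$-stable at $S$. Now apply Theorem~\ref{thm:sqrt} to $\mu$ and $\hat\mu$. The last statement follows from Lemma~\ref{lem:sample}.
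\end{proof}

Unmatched agents have partner vector $-\one$. So whenever the bound is below $1$, it also says that at most $\gamma n$ agents are matched in only one of $\mu$ and $\hat\mu$.

\section{Tightness}\label{sec:tight}

We now show that the three rates are optimal, even if only side $B$ drifts.

\begin{theorem}\label{thm:tight}
For $m=2$ there are a constant $c>0$ and a diffuse population, with independent attributes and saliences, that have the following property. Let $r=\pi/(4J)$ for a positive integer $J$, and let $\rho>0$ be small enough in terms of $r$. Then some market that is $\rho$-typical at ratio $1$, with profile $S$, has an $r$-drift $\hat S$ of side $B$ such that:
\begin{enumerate}
\item[(a)] if $\mu$ is stable at $S$ and $\hat\mu$ is stable at $\hat S$, then $\|\vp_\mu(b)-\vp_{\hat\mu}(b)\|\ge r/5$ for at least half of $B$;
\item[(b)] no matching that is stable at $\hat S$ is $cr^2$-stable at $S$;
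\item[(c)] some matching that is stable at $\hat S$ is also stable for scores within $r^2/2$ of the scores at $S$, and it is $(r^2/2)$-stable at $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\vc(\varphi)=(\cos\varphi,\sin\varphi)$. On both sides, let $\vu$ be uniform on the nonnegative quarter of the unit disc. Independently, let $\vs$ be proportional to $\vc(\varphi)$, with the \emph{salience angle} $\varphi$ uniform on $[0,\pi/2)$. We have $\frac12\le|ds_1/d\varphi|\le1$. So the population is diffuse, and changing the angle by $r$ moves $\vs$ by at most $r$.

Write $\vu=t\,\vc(\psi)$. The angles $\psi$ and $\varphi$ are independent, uniform, and independent of $t$. Cut $[0,\pi/2)$ into $2J$ intervals of length $r$, and group consecutive intervals in pairs. Let $\psi\mapsto\hat\psi=\psi\pm r$ exchange the two intervals of each pair. This is a measure-preserving involution.

Sample many triples $(t,\psi,\varphi)$, and add the triple $(t,\hat\psi,\varphi)$ for each. Every triple gives two agents: one in $A$, with attributes $t\,\vc(\psi)$ and salience angle $\varphi$, and one in $B$, with attributes $t\,\vc(\varphi)$ and salience angle $\psi$. Applying Lemma~\ref{lem:sample} to each half of each side, we can choose a sample for which the market is $\rho$-typical. Since $\Pr[t\ge\frac12]=\frac34$, we can also ensure that at least $70\%$ of the triples have $t\ge\frac12$. Let $\hat S$ replace each salience angle $\psi$ on side $B$ by $\hat\psi$. This only permutes the types of $B$, so the drifted market is also $\rho$-typical.

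Let $\mu_0$ match the two agents of each triple. Every agent receives its favorite point of the disc of radius $t$, so it strictly prefers only agents of larger radius. Hence $\mu_0$ is stable at $S$. Let $\hat\mu_0$ match the $B$-agent of $(t,\psi,\varphi)$ to the $A$-agent of $(t,\hat\psi,\varphi)$. For the same reason, it is stable at $\hat S$. When $t\ge\frac12$,
\[
\|\vp_{\mu_0}(b)-\vp_{\hat\mu_0}(b)\|=t\,\|\vc(\psi)-\vc(\hat\psi)\|\ge r/4 .
\]
Apply Theorem~\ref{thm:sqrt} with $\varepsilon=0$ and $\gamma=1/10$, first to $\mu$ and $\mu_0$, and then to $\hat\mu$ and $\hat\mu_0$ in the drifted market. At least half of $B$ has partner vectors under $\mu$ and $\hat\mu$ that differ by at least $r/4-C\sqrt\rho$. This gives (a).

If $\hat\mu$ is stable at $\hat S$ and $\varepsilon$-stable at $S$, then (a) and Theorem~\ref{thm:sqrt} give $r/5\le C\sqrt{\varepsilon+\rho}$. This proves (b).

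For (c), evaluate $\hat\mu_0$ at $S$. Each agent of $A$ still holds its favorite point of its disc. Each agent of $B$ falls short of the best score in its disc by at most $1-\cos r\le r^2/2$. Add $r^2/2$ to each $b$'s score for its own partner, or pay this amount as a subsidy. Then all agents again strictly prefer only agents of larger radius, so no pair blocks.
\end{proof}

Part (a) shows that Theorem~\ref{thm:main} is tight in $r$, and that no matching at all is stable at both profiles. Part (b) shows that Theorem~\ref{thm:cost} is tight in $r$. Parts (a) and (c) together show that Theorem~\ref{thm:sqrt} is tight in $\varepsilon$. The next two remarks explain why two hypotheses of the main theorem cannot be dropped.

\begin{remark}[Exceptional ratios exist]
Let $m=2$, and let $\Ty_{jk}$ be the set of types with $\vu$ within $0.1$ of $\ve_j$ and $\vs$ within $0.1$ of $\ve_k$. Take $\alpha$ uniform on $\Ty_{11}\cup\Ty_{22}$ and $\beta$ uniform on $\Ty_{12}\cup\Ty_{21}$. This population is diffuse. For arbitrarily small $\rho$, it has $\rho$-typical markets with exactly $n/2$ agents in each of the four clusters.

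Match $\Ty_{11}$ stably with $\Ty_{12}$, and $\Ty_{22}$ stably with $\Ty_{21}$. Every agent of $A$ is then matched within its preferred cluster, so the whole matching is stable. The opposite pairing of clusters is stable for the same reason on side $B$. Every partner vector differs by at least $0.8$ between the two matchings. So the conclusion of Theorem~\ref{thm:main} fails at $\lambda=1$.
\end{remark}

\begin{remark}[Arbitrary lists on side $A$]\label{rem:lists}
Take a large balanced market with uniformly sampled types and $m=2$, but allow side $A$ arbitrary lists. Form $\Omega(n)$ disjoint groups $\{a_1,a_2,b_1,b_2\}$ in which $\vu(a_j)$ and $\vs(b_j)$ are within $0.1$ of $\ve_j$. Let the list of $a_1$ begin $b_2,b_1$, and let that of $a_2$ begin $b_1,b_2$. Let the other agents of $A$ rank all grouped agents last, and match the ungrouped agents stably among themselves. Each group can then be matched internally in either way without creating a blocking pair. So the conclusion of Theorem~\ref{thm:main} fails already for $r=0$.
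\end{remark}

\section{Summary and Conclusions}

We studied what happens beyond the robustness radius, in large markets with diffuse attributes and saliences on both sides. Up to sampling error, a drift of radius $r$ costs $O(r^2)$ per agent to absorb. At regular ratios, clearing the market again changes the attributes of most agents' partners by $O(r)$. Both rates are optimal. The guarantee concerns the attributes of partners, and it does not say that agents keep the same individual.

We do not claim that the sampling term $n^{-1/(4m+2)}$ or the factor $\gamma^{-3}$ is optimal. It also remains open which correlated populations have no exceptional ratios.

\appendix

\section{Sampling and Existence}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $h=n^{-1/(2m+1)}$, and partition $\Ty$ into $M\le Ch^{-(2m-1)}$ cells of diameter at most $h$. On either side, let $V$ be the total variation distance between the empirical and the true distribution of cells. By the Cauchy--Schwarz inequality, $\mathbb{E}V\le C\sqrt{M/n}\le Ch$. One sample affects $V$ by at most $C/n$, and $nh^2\ge\sqrt n$. McDiarmid's bounded differences inequality therefore gives $V\le Ch$, for a larger $C$, with probability at least $1-e^{-\sqrt n}$. On this event, a random agent and a draw from the population can be coupled to lie in the same cell with probability at least $1-Ch$.
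\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Add an isolated point $\varnothing$ to $\Ty$. Record a couple, or an unmatched agent, as a point of the compact space $(\Ty\cup\{\varnothing\})^2$. Say that two points \emph{clash} if the $A$-agent of one and the $B$-agent of the other form a blocking pair. Clashing is an open condition.

Suppose that $\Pi$ is a finite measure on this space whose marginals, restricted to $\Ty$, are $\alpha$ and $\ell\beta$. Suppose also that clashes have $\Pi\otimes\Pi$-measure zero. By openness, no two points of the support of $\Pi$ clash. Let $A$ be the set of support points with first coordinate in $\Ty$, and let $B$ be a copy of the set of those with second coordinate in $\Ty$. Give both the measure $\Pi$, and match the two agents that come from the same point. This is a stable outcome of ratio $\ell$.

To find such a $\Pi$, take finite markets whose type measures converge weakly to $\alpha$ and $\ell\beta$. Each has a stable matching~\cite{GS62}, which we record as a measure giving mass $1/n$ to each couple and each unmatched agent. Let $\Pi$ be a subsequential weak limit. It has the required marginals, and by the portmanteau theorem the open set of clashes is $\Pi\otimes\Pi$-null.
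\end{proof}

\section{Independent Attributes and Saliences}\label{app:indep}

This appendix completes the proof of Proposition~\ref{prop:regular}. Write $\alpha=\alpha_u\otimes\alpha_s$ and $\beta=\beta_u\otimes\beta_s$. We run one serial dictatorship for each side and synchronize the two.

\medskip\noindent\textbf{Step 1: Serial dictatorship.}
Let $N$ agents, with independent saliences drawn from $\alpha_s$, choose in turn among $N$ independent attribute vectors drawn from $\beta_u$. Record the $k$-th choice as $(\tau,\sg,\vq)$, where $\tau=k/N$, $\sg$ is the chooser's salience, and $\vq$ is the vector chosen. Almost surely, the empirical distributions of $(\tau,\sg)$ and of $\vq$ converge weakly as $N\to\infty$. Fix such a realization, and let $\nu_A$ be a subsequential weak limit of the joint empirical distributions.

Under $\nu_A$, the time $\tau$ is uniform on $[0,1]$, the salience $\sg\sim\alpha_s$ is independent of $\tau$, and $\vq\sim\beta_u$. Moreover, any two support points $(\tau,\sg,\vq)$ and $(\tilde\tau,\tilde\sg,\tilde\vq)$ satisfy
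\begin{equation}\label{eq:serial}
\tau<\tilde\tau\quad\Longrightarrow\quad\sg\cdot\vq\ge\sg\cdot\tilde\vq ,
\end{equation}
because a violation is an open condition that never occurs for finite $N$. Define $\nu_B$ in the same way from $\beta_s$ and $\alpha_u$. Bogachev and Kolesnikov~\cite{BK09} study couplings of this kind and relate them to Gauss curvature flow; we need only \eqref{eq:serial}.

\medskip\noindent\textbf{Step 2: A stable outcome.}
Fix $\ell>0$, and let $t$ range over $[0,\max\{1,\ell\}]$ with Lebesgue measure. If $t\le\ell$, draw $(\sg,\vq)$ from $\nu_A$ conditioned on $\tau=t/\ell$. If $t\le1$, independently draw $(\sg',\vq')$ from $\nu_B$ conditioned on $\tau=t$. Create agents as follows.
\begin{itemize}
\item If $t\le\min\{1,\ell\}$, create a couple whose $A$-agent has type $(\vq',\sg)$ and whose $B$-agent has type $(\vq,\sg')$.
\item If $\ell<t\le1$, create an unmatched $A$-agent with attributes $\vq'$ and a fresh salience from $\alpha_s$.
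\item If $1<t\le\ell$, create an unmatched $B$-agent with attributes $\vq$ and a fresh salience from $\beta_s$.
\end{itemize}
Given $t$, each agent's salience has law $\alpha_s$ or $\beta_s$ and is independent of its own attributes. So the types are distributed as $\alpha$ and $\ell\beta$.

Consider two agents on opposite sides that are created at different times. The earlier one is matched, and by \eqref{eq:serial} it does not strictly prefer the later one. Equal times have product measure zero. As in the proof of Lemma~\ref{lem:exist}, we obtain a stable outcome of ratio $\ell$.

\medskip\noindent\textbf{Step 3: Dependence on the ratio.}
Let $H_A(\tau),H_B(\tau)\in[0,1]$ be the conditional expectations of the chooser's score under $\nu_A$ and $\nu_B$. They do not depend on $\ell$. By Corollary~\ref{cor:function}, the outcome of Step 2 has
\[
\Phi(\ell)=\ell\int_0^{\min\{1,1/\ell\}}H_A(\tau)\,d\tau-(1-\ell)_+-\frac1\ell\Bigl(\int_0^{\min\{1,\ell\}}H_B(\tau)\,d\tau-(\ell-1)_+\Bigr).
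\]
This function is locally Lipschitz on $(0,\infty)$, so every ratio is regular. \qed

\end{document}
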